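# Optimal Detection of a Sparse Change in High-Dimensional Time Series with Arbitrary Temporal Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent Gaussian time series with a common known covariance in time, a few of which change mean at the same location. We ask whether the sparsity likelihood (SL) score, designed for independent observations, remains optimal for every covariance. We prove that it does, once mean differences are replaced by suitable linear contrasts. For every covariance and every length $T\le e^N$, a penalized scan of SL scores needs only a polylogarithmic factor more changed series than the best test. When the number of changed series lies polynomially between $\log T$ and $\sqrt N$, every covariance has a sharp detection boundary, and such a scan attains its exact constant. We evaluate the boundary for AR(1) noise, including the unit root.

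## 1 Introduction

Suppose that $N$ independent Gaussian sequences of length $T$ share a known covariance matrix $\Sigma$, and that $V$ of them change mean by at least $\Delta$ at a common unknown location. The problem is to decide whether such a change is present.

Much is known when $\Sigma$ is the identity. Ingster [1] and Donoho and Jin [2] found the detection boundary of a sparse normal mixture, and Chan and Walther [3] extended it to aligned signals in very long sequences. Hu, Huang, Chen and Chan [4] introduced the SL score and showed that it attains the exact change-point boundary. For a single change-point, Liu, Gao and Samworth [5] obtained the minimax rate and Xiang and Gao [6] obtained sharp constants.

Less is known under temporal dependence. Dense changes are treated in [5] under a bound on the summed autocovariances, and a bump in one stationary series is treated in [7]. Huang [8] carried the SL score over to a general $\Sigma$ by dividing each mean difference by its true standard deviation. That paper gives sufficient conditions for detection, but no lower bound.

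The strongest general results that we know concern an arbitrary set of Gaussian mean shifts. Abdalla, Paouris and Vershynin [9] gave a lower bound on the detectable amplitude, and Zheng and Wang [10] matched it within a constant factor by a likelihood test optimized over priors. For a sparse change, however, a constant factor in $\Delta$ can be worth a power of $N$ in $V$, so these results do not locate the boundary.

In this work we determine the critical $V$ within a power of $\log N$ for every $\Sigma$, with no stationarity, mixing or eigenvalue condition. We show that a penalized scan of SL scores always attains it. When $V$ is polynomially between $\log T$ and $\sqrt N$, we determine the critical $\Delta$ within a factor $1+o(1)$.

Section 2 describes the model and the scans. Section 3 states the general results, and Section 4 applies them to the AR(1) process. Section 5 discusses limitations. All proofs are in the Appendix.

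## 2 Multivariate normal model with general covariance structure and SL scans

We observe independent vectors

$$X^n\sim MVN(\mu^n,\Sigma),\qquad 1\le n\le N, \tag{1}$$

in $\mathbb R^T$, where $\Sigma$ is known and positive definite. Write $\Lambda=\log N$.

The hypotheses are those of [4] and [8]. The null set $\Omega_0$ consists of all $\boldsymbol\mu$ for which every $\mu^n$ is constant. For $h\le\tau\le T-h$, let

$$\mathcal M_\tau=\{m\in\mathbb R^T:\ m\text{ is constant on }(\tau-h,\tau]\text{ and on }(\tau,\tau+h],\ m_{\tau+1}-m_\tau\ge\Delta\}.$$

Here $\Delta>0$ and $1\le h\le T/2$. We have $\boldsymbol\mu\in\Omega_1(\Delta,V,h)$ if, for some $\tau$, every $\mu^n$ is constant on these two windows and at least $V$ of them lie in $\pm\mathcal M_\tau$. The means are unrestricted outside the windows. The *risk* of a test is

$$\sup_{\boldsymbol\mu\in\Omega_0}P_{\boldsymbol\mu}(\text{Type I error})+\sup_{\boldsymbol\mu\in\Omega_1(\Delta,V,h)}P_{\boldsymbol\mu}(\text{Type II error}).$$

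Let $H$ be the orthogonal complement of $\Sigma^{-1/2}\mathbf 1$, and let $\Pi$ be the projection onto $H$. Put

$$Y^n=\Pi\Sigma^{-1/2}X^n,\qquad \mathcal C_\tau=\Pi\Sigma^{-1/2}\mathcal M_\tau .$$

Under the null, each $Y^n$ is standard normal in $H$. Each $\mathcal C_\tau$ is closed and convex and does not contain $0$. The statistics $\langle u,Y^n\rangle$, with $u$ a unit vector in $H$, are exactly the linear contrasts of $X^n$ with variance one.

Let $f_1(p)=\frac1{p(2-\log p)^2}-\frac12$ and $f_2(p)=p^{-1/2}-2$, and put $p(z)=2\Phi(-|z|)$. For $0\le\lambda_1\le1$ and $0\le\lambda_2\le\sqrt N$, the SL score of the contrast $u$ is

$$\ell_N(u)=\sum_{n=1}^N\psi(\langle u,Y^n\rangle),\qquad \psi(z)=\log\Big(1+\frac{\lambda_1\Lambda}{N}f_1(p(z))+\frac{\lambda_2}{\sqrt{N\Lambda}}f_2(p(z))\Big). \tag{2}$$

An *SL scan* is a finite list $\mathcal D$ of entries $(u,\lambda_1,\lambda_2,L)$, where $L$ is a penalty. It rejects when

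$$\ell_N(u)-L\ge\Lambda\quad\text{for some entry}. \tag{3}$$

Its *weight* is $|\mathcal D|=\sum e^{-L}$. Since $f_1$ and $f_2$ integrate to zero, Markov's inequality bounds its Type I error probability by $|\mathcal D|/N$.

REMARK 1. The screening step of [4] and [8] is an SL scan whose contrasts are mean differences. We keep the score and its calibration, and we are free to choose the entries.

## 3 Change-point detection under an arbitrary covariance

For $0\le V\le N$ and $q\ge0$, define

$$D_V(q)=\min(1,q^2)\,\min_{1\le\kappa\le2}N\Big(\frac VN\Big)^{\kappa}e^{\kappa(\kappa-1)q/2}. \tag{4}$$

This measures the evidence supplied by one contrast whose squared mean is $q$ in $V$ of the sequences.

A *prior* consists of probabilities $\pi_\tau$ on the locations and one point $g_\tau\in\mathcal C_\tau$ for each location. Let $g$ equal $\pm g_\tau$ with probability $\pi_\tau/2$ each. Write $\pi$ for its law and $g'$ for an independent copy. Consider the conditions

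$$\sup_{\|u\|=1}E\exp D_V(\langle u,g\rangle^2)\le2, \tag{5}$$

$$E\exp(V\langle g,g'\rangle)\le\exp(V\Lambda^2). \tag{6}$$

Both remain true when $V$ is decreased, the second by Jensen's inequality. Let $V_\Sigma=V_\Sigma(\Delta,h)$ be the largest integer $V\in[0,N]$ for which some prior satisfies both.

**Theorem 1.** *There are an absolute constant $N_0$ and an absolute sequence $\delta_N\to0$ such that the following hold for all $N\ge N_0$, $T\le e^N$, $\Sigma$, $\Delta$, $h$ and integers $1\le V\le N$.*

*i. If $V\ge\Lambda^6(V_\Sigma+1)$, then some SL scan has risk at most $2/N$.*

*ii. If $V\le\Lambda^{-15}V_\Sigma$, then every test has risk at least $1-\delta_N$.*

In the proof of part i, the term $f_2$ of the score enforces (5) and the term $f_1$ enforces (6). In the sparse range below, (5) alone gives the exact boundary. Define

$$\Delta_\Sigma=\Delta_\Sigma(V,h)=\sup\{\Delta:\text{ some prior satisfies (5)}\}. \tag{7}$$

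**Theorem 2.** *Let $\log T\le N^\zeta$ and $V=N^{1-\beta+o(1)}$, where $\zeta>0$ and $\frac12<\beta<1-\zeta$. Let $\Sigma$ and $h$ vary arbitrarily with $N$, and fix $0<\epsilon<1$.*

*i. If $\Delta=(1+\epsilon)\Delta_\Sigma$, then some SL scan has risk tending to $0$.*

*ii. If $\Delta=(1-\epsilon)\Delta_\Sigma$, then every test has risk at least $1-o(1)$.*

REMARK 2. Condition (5) is a Gaussian analogue of the spread condition in the fractional Kahn–Kalai theorem of Frankston, Kahn, Narayanan and Park [11]. It involves only one-dimensional projections of the prior. The main work is to show that it controls all tests.

## 4 Study of the AR(1) process

Let the noise in each sequence satisfy

$$\eta_t=\varphi\eta_{t-1}+\varepsilon_t,\qquad \eta_0=0,\qquad \varepsilon_t\ \text{i.i.d. }N(0,1), \tag{8}$$

where $\varphi\in[0,1]$ may depend on $N$. The simulations of [8] use $\varphi=1$. Recall from [3] and [4] the constant

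$$\rho_Z(\beta,\zeta)=\begin{cases}\beta-\frac{1-\zeta}2,&\frac{1-\zeta}2<\beta\le\frac{3(1-\zeta)}4,\\[2pt] (\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2,&\frac{3(1-\zeta)}4<\beta<1-\zeta.\end{cases}$$

After whitening, a step consists of a narrow edge and a plateau of length about $2h$. We measure their strengths by the limits, assumed finite,

$$\nu_1=\lim\frac{\Delta^2(1+\varphi)}{4\Lambda},\qquad \nu_2=\lim\frac{\Delta^2(h-1)(1-\varphi)^2}{4\Lambda}.$$

**Theorem 3.** *Assume (8) and $h\le T/4$. Let $\log T=N^{\zeta+o(1)}$ with $0<\zeta<1$, let $\log(T/h)=N^{\zeta'+o(1)}$, and let $V=N^{1-\beta+o(1)}$ with $\frac{1-\zeta'}2<\beta<1-\zeta$.*

*i. If $\nu_1+\nu_2>\rho_Z(\beta,\zeta)$ or $\nu_2>\rho_Z(\beta,\zeta')$, then some SL scan has risk tending to $0$.*

*ii. If both inequalities are strictly reversed, then every test has risk at least $1-o(1)$.*

For $\varphi=0$ and fixed $\Delta$ this is the boundary of [4]. In general the boundary is not a function of the total signal $\nu_1+\nu_2$. It can be best to discard the edge, because the plateau can be found with far fewer contrasts.

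## 5 Discussion

The results assume Gaussian noise, independent sequences and known $\Sigma$. The scans in Theorems 1 and 2 depend on $(\Sigma,\Delta,V,h)$, and we do not claim that they can be constructed efficiently. The scans in Theorem 3 are explicit.

The powers of $\log N$ have not been optimized. For general $\Sigma$ outside the range of Theorem 2, we do not obtain an exact constant, and [10] can locate $\Delta$ more precisely than Theorem 1 does. There Theorem 1 shows that the SL score still suffices, up to logarithmic factors.

## 6 Disclosure statement

No data or numerical computations are used in this paper.

## 7 Appendix

Throughout, $N$ is large and $c,C$ are positive absolute constants. Let $Z$ be standard normal with density $\phi$, and let $\xi$ be a standard normal vector with law $\gamma$. Put $e_g(y)=\exp(\langle g,y\rangle-\|g\|^2/2)$, so that $\int e_ge_{g'}\,d\gamma=e^{\langle g,g'\rangle}$. A random vector $r$ is *subgaussian with variance factor* $\sigma^2$ if $Ee^{\langle v,r\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

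We use two classical results.

- (Ehrhard [12].) For a convex set $\mathcal A$, the function $x\mapsto\Phi^{-1}(P(x+\xi\in\mathcal A))$ is concave. In particular $P(x+\xi\in\mathcal A)$ is log-concave.
- (Talagrand [13].) Any $X\sim Q$ can be coupled with $\xi$ so that $E\|X-\xi\|^2\le2KL(Q\|\gamma)$.

Directly from (4), $D_V$ is continuous and nondecreasing, and

$$\frac{V^2}N\min(1,q^2)\le D_V(q)\le V\min(1,q^2),\qquad D_{KV}\ge KD_V\quad(K\ge1). \tag{9}$$

Also $D_V(q)=V$ when $q\ge2\Lambda$ and $V\ge1$. The second factor in (4) is nondecreasing in $q$, and grows by a factor of at most $e$ when $q$ increases by one.

### 7.1 Proof of Theorem 1 i

Let $A_{\mathcal D}(g)$ be the probability that $\mathcal D$ accepts when $Y^1,\dots,Y^V$ have mean $g$ and the other means are zero. We say that $\mathcal D$ *finds* $g$ if $A_{\mathcal D}(g)\le1/(2N)$. The key idea is that if no scan works, there is a prior on which every scan of small weight finds little mass. We then show that this prior satisfies (5) and (6).

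**Lemma 1.** *(a) The function $A_{\mathcal D}$ is even, log-concave and $\frac12\sqrt N$-Lipschitz. The Type II error probability on $\Omega_1(\Delta,V,h)$ is at most $\max_\tau\sup_{\mathcal C_\tau}A_{\mathcal D}$.*

*(b) Let $(\lambda_1,\lambda_2)=(1,0)$ and $\bar Z=V^{-1}\sum_{n\le V}\langle u,Y^n\rangle$. Then*

$$\ell_N(u)\ge V\big[\bar Z^2/2-2\log(2+\bar Z^2/2)-2\Lambda\big].$$

PROOF. The function $y=-\log p(z)$ is even and convex, and $y\ge z^2/2$. Moreover $e^\psi$ is a nonnegative combination of $1$, $e^y/(2+y)^2$ and $e^{y/2}$, which are nondecreasing and log-convex in $y\ge0$. Hence $\psi$ is even and convex.

The acceptance region is therefore convex. It is also invariant under permutations and sign changes of the $Y^n$. So its probability is a log-concave function of the $N$ means, with the same invariances. Under the alternative we may assume that the first $V$ means lie in $\mathcal C_\tau$. Average over permutations of these means and over signs of the others. This does not decrease the probability, and it gives the means $(\bar g,\dots,\bar g,0,\dots,0)$ with $\bar g\in\mathcal C_\tau$. The Lipschitz bound is the usual total variation bound between Gaussian shifts.

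For (b), $f_1\ge-1/4$ shows that the last $N-V$ terms of (2) sum to at least $-\Lambda$. The first $V$ terms sum to at least $V\psi(\bar Z)$, and $\psi\ge y-2\log(2+y)-\Lambda$. ∎

**Lemma 2.** *If $D_{V/\Lambda^4}(\langle u,g\rangle^2)\ge L\ge1$, then the single entry $(u,0,\sqrt L,L)$ finds $g$.*

PROOF. Put $V_0=V/\Lambda^4$, so that $L\le V_0$. Put $x=|\langle u,g\rangle|$ and $a^2=L/(N\Lambda)$. Define $z_0$ by $ae^{z_0^2/4}=1$, so that $2\le z_0\le\sqrt{3\Lambda}$. Splitting the integral below at $p=a^2$ gives

$$Ee^{-\psi(Z)}=1+\int_0^1\frac{a^2f_2^2}{1+af_2}\,dp\le1+Ca^2\Lambda=1+CL/N.$$

Let $G(x)=Ee^{-\psi(Z)}-Ee^{-\psi(Z+x)}$. By Markov's inequality the acceptance probability is at most $\exp(CL+\Lambda-VG(x))$. It therefore suffices to prove that $V_0G(x)\ge cL/\Lambda^2$.

Integration by parts gives

$$G(x)=\int_0^\infty(-e^{-\psi})'(z)\int_0^x\phi(z-s)(1-e^{-2zs})\,ds\,dz,$$

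so $G$ is nondecreasing. By Mills' ratio, $p(z)^{-1/2}\asymp\sqrt{1+z}\,e^{z^2/4}$ for $z\ge0$, and its logarithmic derivative is of order $1+z$. Hence $(-e^{-\psi})'(z)\ge ca\,e^{z^2/4}$ on $(0,z_0]$.

Suppose that $x\le z_0$. Restricting to $1\le z\le z_0$ and $x-\min(1,x)/z_0\le s\le x$, we obtain

$$G(x)\ge\frac{ca\min(1,x^2)}{z_0}\int_1^{z_0}e^{z^2/4-(z-x)^2/2}dz\ge\frac{ca\min(1,x^2)}{\Lambda}\,e^{x^2[\kappa^2/4-(\kappa-1)^2/2]}, \tag{10}$$

where $\kappa=\min(2,z_0/x)$. For the second inequality, integrate within distance $1/z_0$ of $\kappa x$, or over $[1,2]$ if $\kappa x<1$.

Using this $\kappa$ in (4) and taking $\kappa$th roots, the hypothesis gives $(V_0/N)\min(1,x^2)\ge a^{2/\kappa}e^{-(\kappa-1)x^2/2}$. Thus

$$V_0G(x)\ge\frac{cNa^2}{\Lambda}\big(ae^{\kappa^2x^2/4}\big)^{(2-\kappa)/\kappa}=\frac{cL}{\Lambda^2},$$

because either $\kappa=2$ or $\kappa x=z_0$. If $x>z_0$, then $G(x)\ge G(z_0)\ge c/\Lambda$ by (10), and we use $V_0\ge L$. ∎

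The next proof is a multiplicative weights argument, as in boosting [14].

**Lemma 3.** *Either some SL scan has risk at most $2/N$, or there is a prior with $\|g\|\le N$ such that*

$$\pi(\mathcal D\text{ finds }g)\le N^6|\mathcal D|\quad\text{for every SL scan }\mathcal D. \tag{11}$$

PROOF. Suppose that there is no such prior. We build a scan $\mathcal D$, starting from the empty list. At each stage the set $\mathcal B=\{A_{\mathcal D}\ge1/N\}$ is closed and convex. Let $g_\tau$ be the point of smallest norm in $\mathcal C_\tau\cap\mathcal B$, when this set is nonempty. Call $\tau$ active if $g_\tau$ exists and $\|g_\tau\|\le N$. Put

$$\Psi=\sum_{\tau\text{ active}}\exp(-N^3\|g_\tau\|^2),$$

and take $\pi_\tau$ proportional to the terms of this sum.

By assumption some $\mathcal D'$ finds a set of mass $\alpha>N^6|\mathcal D'|$. Append $\mathcal D'$ to $\mathcal D$. If $\mathcal D'$ finds $g_\tau$, then by Lemma 1 every point $g$ of the new set $\mathcal C_\tau\cap\mathcal B$ satisfies $\|g-g_\tau\|\ge N^{-3/2}$. By convexity of the old set, $\|g\|^2\ge\|g_\tau\|^2+N^{-3}$. So $\Psi$ is multiplied by at most $e^{-\alpha/2}$, and after finitely many steps no location is active.

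Initially $\Psi\le T$, and $\Psi\ge e^{-N^5}$ while some location is active. The sum of all the $\alpha$ is therefore at most $3N^5$, and the accumulated weight is at most $3/N$.

For each $\tau$ with $\mathcal C_\tau\cap\mathcal B$ still nonempty, append the entry $(u_\tau,1,0,\log2T)$, where $u_\tau=g_\tau/\|g_\tau\|$. Every $g\in\mathcal C_\tau\cap\mathcal B$ has $\langle u_\tau,g\rangle>N$, so this entry finds $g$ by Lemma 1(b). The final scan has weight at most one, and $A_{\mathcal D}\le1/N$ on every $\mathcal C_\tau$. ∎

PROOF OF THEOREM 1 i. Let $\pi$ be a prior as in Lemma 3. We show that it satisfies (5) and (6) with $V/\Lambda^6$ in place of $V$. This is impossible when $V/\Lambda^6\ge V_\Sigma+1$.

*Condition (5).* By Lemma 2 and (11), $\pi(D_{V/\Lambda^4}(\langle u,g\rangle^2)\ge L)\le N^6e^{-L}$ for $L\ge1$. Hence $E\exp(\frac12D_{V/\Lambda^4}(\langle u,g\rangle^2))\le CN^3$. By (9) and Jensen's inequality,

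$$E\exp D_{V/\Lambda^6}(\langle u,g\rangle^2)\le(CN^3)^{2/\Lambda^2}\le2.$$

*Condition (6).* Let $t=V/144$, and let $f$ be the density of $\sqrt t\,g+\xi$ with respect to $\gamma$. We claim that

$$P\big(f(\sqrt t\,g+\xi)>e^k\big)<e^{-2k}\quad\text{for all integers }k\ge20V\Lambda. \tag{12}$$

Summing over $k$ then gives $Ee^{t\langle g,g'\rangle}=Ef(\sqrt t\,g+\xi)\le e^{21V\Lambda}$, and Jensen's inequality gives (6) at $V/\Lambda^6$.

Suppose that for some such $k$ the probability in (12) is $\alpha\ge e^{-2k}$. We first amplify the signal; a comparison in the same spirit is [10, Theorem 2]. The set $\mathcal A=\{f\le e^k\}$ is convex, and $\gamma(\mathcal A^c)\le\alpha e^{-k}$. The atoms $g$ with $P(\sqrt t\,g+\xi\notin\mathcal A)\ge\alpha/2$ have total mass at least $\alpha/2$. Let $\tilde\pi$ be $\pi$ conditioned on these atoms.

Define $z_0>z_1\ge0$ by $\Phi(-z_0)=\alpha e^{-k}$ and $\Phi(-z_1)=\alpha/2$. Then $z_0\le\sqrt{6k}$. Since $\phi(z)/\Phi(-z)\le1+z$ for $z\ge0$, we also have $z_0-z_1\ge\sqrt k/3$. For an atom $g$ of $\tilde\pi$, the concave function $s\mapsto\Phi^{-1}(P(s\sqrt t\,g+\xi\in\mathcal A))$ is at least $z_0$ at $0$ and at most $z_1$ at $1$. At $12$ it is therefore at most $z_0-12(z_0-z_1)\le-\sqrt k$. Thus $P(\sqrt Vg+\xi\in\mathcal A)\le N^{-2}$.

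Now draw the common mean of $Y^1,\dots,Y^V$ from $\tilde\pi$. Let $F$ be the density of $Y=V^{-1/2}\sum_{n\le V}Y^n$ with respect to $\gamma$. Splitting according to whether $Y\in\mathcal A$, we get

$$P\big(F(Y)\le e^k/(\alpha N^2)\big)\le2N^{-2}. \tag{13}$$

We turn $F$ into a scan by an exponential race, as in [15]. Attach independent standard exponential variables $E_g$ to the at most $2T$ atoms of $\tilde\pi$. Let $\mathcal D$ have the entries $(g/\|g\|,1,0,L_g)$, where

$$L_g=\log(E_g/\tilde\pi(g))+k-\log\alpha-11V\Lambda .$$

Except with probability $N^{-2}$, every entry has $|\bar Z|\le2N$. Lemma 1(b) then gives

$$\ell_N(g/\|g\|)\ge\tfrac12\langle g/\|g\|,Y\rangle^2-7V\Lambda\ge\log e_{\sqrt Vg}(Y)-7V\Lambda .$$

Given $Y$, the variable $\max_g\tilde\pi(g)e_{\sqrt Vg}(Y)/E_g$ is distributed as $F(Y)$ divided by a standard exponential variable. It exceeds $F(Y)/N$ except with probability $e^{-N}$. With (13), the largest penalized score is at least $4V\Lambda-3\Lambda\ge\Lambda$, except with probability $4N^{-2}$. By Markov's inequality, with probability at least $1-16/N$ over the $E_g$, the scan finds half the mass of $\tilde\pi$.

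Moreover,

$$E\sum_g\min\big(N^2,\tilde\pi(g)/E_g\big)\le\sum_g\tilde\pi(g)\big[1+\log(N^2/\tilde\pi(g))\big]\le1+2\Lambda+\log2T\le2N.$$

So $\sum_g\tilde\pi(g)/E_g\le N^2$ with probability at least $1-2/N$. Some realization of $\mathcal D$ therefore finds $\pi$-mass at least $\alpha/4$ and has weight at most $N^2\alpha e^{-9V\Lambda}\le\alpha N^{-7}$. This contradicts (11) and proves (12). ∎

### 7.2 Proof of Theorem 1 ii

The key idea is to extract from the prior one random direction at each of $O(\Lambda)$ scales, and to truncate the likelihood ratio along these directions. Lemma 4 supplies the directions. Lemma 5 controls the part of the signal that they miss, and Lemma 6 bounds the truncated second moment.

The proof of Lemma 4 uses the optimality condition for the nonparametric maximum likelihood estimator [16]. A related decomposition into concentrated measures, on product spaces, is due to Austin [17].

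**Lemma 4.** *Let $g$ be finitely supported and let $t>0$. There is a random unit vector $u$, coupled with $g$, such that $g-\langle u,g\rangle u$ is subgaussian with variance factor $1/t$ and, for every $q$,*

$$P(\langle u,g\rangle^2>q)\le\frac1N+N\sup_{\|v\|=1}E\big[e^{t\langle v,g\rangle^2/2};\ \langle v,g\rangle^2>q\big]. \tag{14}$$

PROOF. Let $\pi$ be the law of $g$ and put $k(g,w)=e^{-t\|g-w\|^2/2}$. Choose a probability measure $\nu$ on the convex hull of the support to maximize $E\log F(g)$, where $F(g)=\int k(g,w)\,\nu(dw)$. A finitely supported maximizer exists by compactness and Carathéodory's theorem.

Differentiating towards a point mass gives

$$\Gamma(w):=E[k(g,w)/F(g)]\le1$$

on the convex hull. This extends to all $w$, because projecting $w$ onto the hull does not increase its distance to any atom. Since $\int\Gamma\,d\nu=1$, equality holds at the atoms of $\nu$. So $\pi(g)\nu(w)k(g,w)/F(g)$ defines a coupling $(g,W)$ with marginals $\pi$ and $\nu$, and

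$$E\big[e^{\langle v,g-W\rangle}\mid W=w\big]=e^{\|v\|^2/(2t)}\,\Gamma(w+v/t)\le e^{\|v\|^2/(2t)}.$$

Take $u=W/\|W\|$, or a fixed unit vector if $W=0$. Applying the last bound to $v-\langle v,u\rangle u$ proves the first claim.

The density of the coupling with respect to $\pi\otimes\nu$ is at most $[k(g,0)/F(g)]\,e^{t\langle u,g\rangle^2/2}$. The factor in brackets has mean $\Gamma(0)\le1$, so it exceeds $N$ with probability at most $1/N$. This gives (14). ∎

The next proof rests on a dimension-free bound for the Rényi divergence of normalized sums. The role of subgaussianity in the Rényi central limit theorem was identified in [18].

**Lemma 5.** *Let $r$ be finitely supported, symmetric and subgaussian with variance factor $1$, and let $r'$ be an independent copy. If $Ee^{\langle r,r'\rangle}\le e^M$, then*

$$Ee^{\lambda\langle r,r'\rangle}\le e^{162\lambda^2M}\quad\text{for }|\lambda|\le1/9.$$

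PROOF. Write $R(P\|S)=\log\int(dP/dS)\,dP$. The Donsker–Varadhan inequality gives

$$KL(Q\|S)\le2KL(Q\|P)+R(P\|S), \tag{15}$$

with equality when $dQ\propto(dP/dS)\,dP$. Let $P$ be the law of $r+\xi$, so that $R(P\|\gamma)\le M$. Every law $Q$ then has two properties.

- Its mean has squared norm at most $4KL(Q\|P)$, since $P$ is subgaussian with variance factor $2$.
- It can be coupled with $\gamma$ at mean squared distance at most $4KL(Q\|P)+2M$, by (15) and Talagrand's inequality.

Let $X_1,\dots,X_n\sim P$ and $X_0\sim\gamma$ be independent. Put $\bar X=n^{-1/2}\sum_{i\ge1}X_i$, and let $Y=(\bar X+\sqrt8X_0)/3$ have law $P_Y$. Tilt the joint law by a factor proportional to $(dP_Y/d\gamma)(Y)$, and call the result $Q$. Reveal the variables in the order $X_1,\dots,X_n,X_0$. The chain rule gives

$$KL(Q_Y\|P_Y)=H_1+\dots+H_n+H_0,$$

where $H_i$ is the expected conditional divergence of $X_i$ from its untilted law.

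Under $Q$, couple each $X_i$, $i\ge1$, with a standard normal $\xi_i$, conditionally on the past and as in the second property. The $\xi_i$ are then independent, so $\bar\xi=n^{-1/2}\sum\xi_i$ has law $\gamma$. Draw $X_0$ last, from its conditional law given $X_1,\dots,X_n$. If $z_i$ is the conditional mean of $X_i$, the vectors $X_i-\xi_i-z_i$ are martingale differences. Hence

$$E\|\bar X-\bar\xi\|^2\le\frac2n\sum_{i\ge1}E\|X_i-\xi_i\|^2+2\sum_{i\ge1}E\|z_i\|^2\le4M+16\sum_{i\ge1}H_i .$$

Condition on all pairs $(X_i,\xi_i)$, $i\ge1$. Apply (15) to the conditional law of $Y$, with $N(\bar X/3,\frac89I)$ and $N(\bar\xi/3,\frac89I)$ in the roles of $P$ and $S$. The last law averages to $\gamma$, so convexity of $KL$ gives

$$KL(Q_Y\|\gamma)\le2H_0+\tfrac18E\|\bar X-\bar\xi\|^2\le2KL(Q_Y\|P_Y)+M/2 .$$

By the equality case of (15), $R(P_Y\|\gamma)\le M/2$. In terms of independent copies $r_i,r_j'$, this is the first inequality in

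$$e^{M/2}\ge E\prod_{i,j=1}^ne^{\langle r_i,r_j'\rangle/(9n)}\ge\Big(E\prod_{i=1}^ne^{\langle r_i,r'\rangle/(9n)}\Big)^n\ge\Big(Ee^{\langle r,r'\rangle/(9n)}\Big)^{n^2}.$$

The other two are Jensen's inequality, as in the proof of Sidorenko's inequality for complete bipartite graphs. For $\lambda\ne0$ take $n=\lfloor1/(9|\lambda|)\rfloor\ge1/(18|\lambda|)$. The claim follows because $Ee^{\lambda\langle r,r'\rangle}$ is nondecreasing in $|\lambda|$, by symmetry. ∎

For the rest of this subsection put $U=\Lambda V$, $\varepsilon=U/N\le\frac12$ and $D=D_U$. Define

$$R_g=\tfrac12(e_g+e_{-g}),\qquad l_g=1-\varepsilon+\varepsilon R_g,\qquad \mathcal L_g=\prod_nl_g(Y^n).$$

Thus $\mathcal L_g$ is the likelihood ratio when the means are $\sigma_ng$, with the $\sigma_n$ independent, equal to $\pm1$ with probability $\varepsilon/2$ each and to $0$ otherwise. Write $E_0$ for expectation under the null.

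**Lemma 6.** *Let $1\le q\le2\Lambda$, let $u$ be a unit vector, and suppose that $W=\langle u,g\rangle u$ has $\|W\|^2\le q$.*

*(a) We have $E_0[\mathcal L_W\log\mathcal L_W]\le9\Lambda D(q)$.*

*(b) If $\langle u,g'\rangle^2\le q$ and $|\langle g-W,g'\rangle|\le1$, then $E_0[\mathcal L_g\mathcal L_{g'}/\mathcal L_W]\le e^{6D(q)}$.*

PROOF. Let $\kappa$ attain the minimum in (4).

(a) For $0<\theta\le1$, considering $l_W\le1$ and $l_W>1$ separately gives

$$l_W\log l_W-l_W+1\le\varepsilon^2+(\varepsilon R_W)^{1+\theta}/\theta.$$

Also $E_0R_W^{1+\theta}\le e^{\theta(1+\theta)q/2}$. Taking $\theta=\max(\kappa-1,1/\Lambda)$ bounds the divergence by $D(q)+e^2\Lambda D(q)$.

(b) The conditional expectation of $R_g(\xi)$ given $\langle u,\xi\rangle$ is $R_W(\xi)$. Therefore

$$E_0\frac{l_gl_{g'}}{l_W}=1+\varepsilon^2E_0\frac{(R_g-R_W)(R_{g'}-R_W)}{l_W}=1+\varepsilon^2E_0\frac{(R_g-R_W)R_{g'}}{l_W}\le1+\varepsilon^2E_0\frac{R_gR_{g'}}{l_W}.$$

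By evenness, the last expectation is the average of $E_0[e_ge_{\pm g'}/l_W]$ over the two signs. Put $\theta=2-\kappa$ and $x=\|W\|$. Then $l_W\ge\frac12(\varepsilon e_W)^\theta$, and

$$\begin{aligned}\log E_0[e_ge_{\pm g'}e_W^{-\theta}]&=\pm\langle g-\theta W,g'\rangle-\theta(1-\theta)x^2/2\\&\le1+(1-\theta)(x\sqrt q-\theta x^2/2)\le1+\kappa(\kappa-1)q/2 .\end{aligned}$$

So $E_0[l_gl_{g'}/l_W]\le1+2eD(q)/N$. Raise this to the power $N$. ∎

PROOF OF THEOREM 1 ii. There is a prior satisfying (5) and (6) at $\Lambda^{14}U$. By (9) and Jensen's inequality, for unit $v$ and $0\le t\le\Lambda^{14}U$,

$$E\exp\big(\Lambda^{14}D(\langle v,g\rangle^2)\big)\le2,\qquad Ee^{t\langle g,g'\rangle}\le e^{t\Lambda^2}. \tag{16}$$

For $5t\le\Lambda^{14}U$, the Jensen and Cauchy–Schwarz inequalities also give

$$Ee^{t\langle v,g\rangle^2}\le Ee^{\langle v,\sqrt{5t}\,g+\xi\rangle^2/5}\le\big(Ee^{5t\langle g,g'\rangle}\,Ee^{2Z^2/5}\big)^{1/2}\le2e^{3t\Lambda^2}. \tag{17}$$

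**Step 1: the scales.** Choose $q_0$ with $D(q_0)=\Lambda^{-6}$. Put $q_{j+1}=\min(2q_j,q_j+1,2\Lambda)$, stopping at $q_J=2\Lambda$. By (9), $q_0\ge\Lambda^{-3}N^{-1/2}$, so $J\le3\Lambda$. Let $L_j=D(q_j)$ and $t_j=\Lambda^{11}L_j/q_j$. Then

$$\Lambda^{-6}\le L_j\le L_J=U,\qquad L_{j+1}\le11L_j,\qquad t_j\le\Lambda^{11}U.$$

Apply Lemma 4 with each $t_j$ to obtain directions $u_j$, conditionally independent given $g$. Put $W_j=\langle u_j,g\rangle u_j$ and $r_j=g-W_j$.

We bound the expectation in (14) for $t=t_j$ and $q=q_j$, writing $x=\langle v,g\rangle$.

- On $q_j<x^2\le2\Lambda$ we have $D(x^2)/x^2\ge L_j/(2\Lambda q_j)$, so $t_jx^2/2\le\Lambda^{12}D(x^2)$. By (16), this range contributes at most $2\exp(-(\Lambda^{14}-\Lambda^{12})L_j)$.
- By (16), (17) and the Cauchy–Schwarz inequality, the range $x^2>2\Lambda$ contributes at most $2\exp((3\Lambda^{13}-\Lambda^{14})U/2)$.

Hence $P(\|W_j\|^2>q_j)\le2/N$ for each $j$.

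Multiply $g$ and all the $W_j,r_j$ by one independent random sign. Replace them all by zero if some $\|W_j\|^2>q_j$, an event of probability $o(1)$. The bounds (16) and the subgaussian bounds survive, since the exponential moments of linear terms are now expectations of hyperbolic cosines. From now on $\|W_j\|^2\le q_j$ always, and $r_j$ is symmetric and subgaussian with variance factor $1/t_j$. Primes denote an independent copy of the whole construction, and $s=\langle g,g'\rangle$.

**Step 2: the last residual.** Let $t=t_J=\Lambda^{10}U/2$. We have

$$\langle r_J,r_J'\rangle=s-\langle r_J,W_J'\rangle-\langle W_J,r_J'\rangle-\langle W_J,W_J'\rangle .$$

The last term is at most $2\Lambda$ in absolute value. Hölder's inequality applied to the other three gives $Ee^{t\langle r_J,r_J'\rangle}\le e^{t\Lambda^2+8t\Lambda}\le e^{2t\Lambda^2}$. Lemma 5 for $\sqrt t\,r_J$ and Chernoff's bound now give

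$$P(|\langle r_J,r_J'\rangle|>y)\le2\exp(-c\Lambda^8Uy^2),\qquad0\le y\le4. \tag{18}$$

Let $j_0$ be the first index with $q_{j_0}\ge1$. Call a scale $j\ge j_0$ *good* for the pair of copies if

$$\langle u_j,g'\rangle^2\le q_j\quad\text{and}\quad|\langle r_j,g'\rangle|\le1 .$$

In the decomposition

$$\langle r_j,g'\rangle=\langle r_j,W_J'\rangle+\langle W_J-W_j,r_J'\rangle+\langle r_J,r_J'\rangle,$$

the first two terms are subgaussian with variance factor $C\Lambda^{-9}/L_j$. Together with (16) and (18), this gives

$$P(j\text{ is not good})\le8\exp(-c\Lambda^8L_j)\le\exp(-\Lambda^7L_j). \tag{19}$$

**Step 3: truncation.** Let $\mathcal L_g^\circ\le\mathcal L_g$ be the part of the mixture in which at most $2U$ of the $\sigma_n$ are nonzero. Let $\mathcal E$ be the event that $\log\mathcal L_{W_j}\le\Lambda^5L_j$ for all $j\ge j_0$. Define $\tilde{\mathcal L}$ by averaging $\mathcal L_g^\circ1_{\mathcal E}$ over $(g,u_0,\dots,u_J)$.

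The law of $\mathcal L_{W_j}$ is the same under the densities $\mathcal L_g$ and $\mathcal L_{W_j}$. If $K_j$ is the divergence in Lemma 6(a), Pinsker's inequality bounds the mean of $(\log\mathcal L_{W_j})_+$ under this law by $K_j+\sqrt{K_j}$. The $j$th restriction therefore fails with probability at most

$$\frac{9\Lambda L_j+3\sqrt{\Lambda L_j}}{\Lambda^5L_j}\le C\Lambda^{-3/2}.$$

Summing over $j$ and using a binomial tail bound, we get $E_0\tilde{\mathcal L}=1-o(1)$.

**Step 4: the second moment.** We have $E_0\tilde{\mathcal L}^2\le E\,\Xi$, where $\Xi=E_0[\mathcal L_g^\circ1_{\mathcal E}\mathcal L_{g'}^\circ]$. Put $d=U^2/N$. Then

$$\Xi\le e^{2U|s|},\qquad\Xi\le e^{d(\cosh s-1)},\qquad\Xi\le e^{2\Lambda^5L_j}\ \text{ if }j\text{ is good}. \tag{20}$$

The first bound uses the restriction on the $\sigma_n$. The second is the untruncated second moment. The third follows from $1_{\mathcal E}\le e^{\Lambda^5L_j}/\mathcal L_{W_j}$ and Lemma 6(b). We split $E\,\Xi$ into three cases.

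**Case 1**: no scale is good. By (16), (19) at $j=J$ and the Cauchy–Schwarz inequality, the contribution is at most $(2e^{4U\Lambda^2-\Lambda^7U})^{1/2}=o(1)$.

**Case 2**: the first good scale is some $j>j_0$. By (19) and (20), the contribution is at most

$$\sum_{j>j_0}\exp\big(-(\Lambda^7-22\Lambda^5)L_{j-1}\big)\le3\Lambda e^{-\Lambda/2}=o(1).$$

**Case 3**: $j_0$ is good. If $j_0=0$, the contribution is at most $e^{2/\Lambda}$ by (20). Otherwise $q_0<1$ and $q_{j_0}\le2$. Then $|s|\le3$, and so $\Xi\le e^{2ds^2}$. Telescoping gives $s=\langle W_0,W_0'\rangle+s_1$, where

$$\begin{aligned}s_1={}&\langle r_0,W_0'\rangle+\langle W_0,r_0'\rangle+\langle r_J,r_J'\rangle\\&+\sum_{j<J}\big[\langle W_{j+1}-W_j,r_j'\rangle+\langle r_{j+1},W_{j+1}'-W_j'\rangle\big].\end{aligned}$$

Apart from $\langle r_J,r_J'\rangle$, each term pairs a residual at some scale $k$ with an independent vector of squared norm at most $8q_k$. By (9), $t_k\ge\Lambda^9dq_k/4$, so each such term is subgaussian with variance factor $32\Lambda^{-9}/d$. There are at most $7\Lambda$ terms. Using (18) and $U\ge d$, a union bound gives

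$$P(|s_1|>y)\le14\Lambda\exp(-c\Lambda^6dy^2),\qquad0\le y\le4 .$$

In the present case $|s_1|\le4$, and $dq_0^2\le D(q_0)=\Lambda^{-6}$. The contribution is therefore at most

$$e^{4dq_0^2}E\big[e^{4ds_1^2};|s_1|\le4\big]\le e^{4\Lambda^{-6}}\Big(1+\int_0^\infty e^z\min\big(1,14\Lambda e^{-c\Lambda^6z}\big)dz\Big)=1+o(1).$$

**Step 5: conclusion.** Steps 3 and 4 give $E_0|\tilde{\mathcal L}-1|\to0$. The full mixture likelihood ratio dominates $\tilde{\mathcal L}$ and has mean one, so it also tends to one in $L^1$.

This mixture is the law of the data when $\mu^n=\sigma_n\Sigma^{1/2}g$. Since $\mathcal M_\tau$ is invariant under adding constants, $\Sigma^{1/2}g_\tau\in\mathcal M_\tau$. With probability $1-o(1)$ we have $g\ne0$ and at least $V$ nonzero $\sigma_n$, and then $\boldsymbol\mu\in\Omega_1(\Delta,V,h)$. Every test thus has risk at least $1-o(1)$. All the error terms are bounded by functions of $N$ alone. ∎

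### 7.3 Proof of Theorem 2

The sets $\mathcal C_\tau$ scale linearly with $\Delta$, and shrink as $\Delta$ increases. We have $\Delta_\Sigma>0$ since $D_V(0)=0$. Every prior has a location with $\pi_\tau\ge1/T$, and (5) then forces $D_V(\|g_\tau\|^2)\le\log2T<V$. So $\|g_\tau\|^2\le2\Lambda$, and $\Delta_\Sigma<\infty$.

Fix $0<b<1$, and let $V'$ and $V''$ both be $N^{1-\beta+o(1)}$. We claim that if a prior for $\Delta$ satisfies (5) at $V'$, then for large $N$ some prior for $b\Delta$ satisfies (5) and (6) at $V''$.

Choose $\delta>0$ with $\frac12+2\delta<\beta<1-\zeta-2\delta$. Delete the locations with $\pi_\tau<1/(2T)$ and renormalize, which at most doubles the remaining probabilities. By (5), each remaining point satisfies

$$D_{V'}(\|g_\tau\|^2)\le\log4T\le V'N^{-\delta}.$$

So $\|g_\tau\|^2\le2\Lambda$, and the points $bg_\tau$ satisfy (6). Now let $q\le\|g_\tau\|^2$.

- If $q\le\delta\Lambda$, taking $\kappa=2$ in (4) gives $D_{V''}(b^2q)\le N^{-\delta}$.
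- If $q>\delta\Lambda$, the minimizer $\kappa$ for $D_{V'}(q)$ satisfies $(V'/N)^{\kappa-1}\le N^{-\delta}$, so $\kappa-1\ge\delta$. Using the same $\kappa$ gives $D_{V''}(b^2q)\le N^{-(1-b^2)\delta^2/2+o(1)}D_{V'}(q)\le D_{V'}(q)/4$.

By Jensen's inequality, the left side of (5) for the new prior is at most $4^{1/4}+o(1)<2$. This proves the claim.

For part ii, apply the claim to a prior for $(1-\epsilon/2)\Delta_\Sigma$, with $V'=V$ and $V''=\lceil\Lambda^{15}V\rceil$. Then use Theorem 1 ii.

For part i, suppose that the hypothesis of Theorem 1 i fails at $(1+\epsilon)\Delta_\Sigma$. Then some prior satisfies (5) at $V'=V/\Lambda^6-1$. The claim gives a prior for $(1+\epsilon/2)\Delta_\Sigma$ satisfying (5) at $V$, which contradicts (7). ∎

### 7.4 Proof of Theorem 3

For $\frac{1-z}2<\beta<1-z$, elementary calculus gives

$$\rho_Z(\beta,z)=\max_{1<\kappa\le2}\frac{\kappa\beta-(1-z)}{\kappa(\kappa-1)}.$$

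Let $V'=N^{1-\beta+o(1)}$ and $q=(2\nu+o(1))\Lambda$. It follows from (4) that, for some $\delta>0$,

$$D_{V'}(q)\ge N^{z+\delta}\ \text{ if }\nu>\rho_Z(\beta,z),\qquad D_{V'}(q)\le N^{z-\delta}\ \text{ if }\nu<\rho_Z(\beta,z). \tag{21}$$

PROOF OF THEOREM 3 i. **Case 1**: $\nu_1+\nu_2>\rho_Z(\beta,\zeta)$. Index the window around $\tau$ by $1,\dots,2h$, and put

$$Q(x,y)=(1-\varphi^2)x_1y_1+\sum_{t=2}^{2h}(x_t-\varphi x_{t-1})(y_t-\varphi y_{t-1}).$$

This form is invariant under time reversal. Let $w$ equal $-\frac12$ on the left half of the window and $\frac12$ on the right half. Then $Q(w,\mathbf 1)=0$ and

$$I:=Q(w,w)=\frac{1+\varphi}2+\frac{(h-1)(1-\varphi)^2}2 .$$

The contrast $Q(w,X^n)$ has mean at least $\Delta I$ on $\mathcal M_\tau$. Its variance is at most $I$, because $(1-\varphi^2)\mathrm{Var}\,\eta_t\le1$. After standardization, its squared mean is at least $\Delta^2I=(2\nu_1+2\nu_2+o(1))\Lambda$. Use these contrasts with $L=\log T$, and apply (21) and Lemmas 1 and 2.

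**Case 2**: $\nu_2>\rho_Z(\beta,\zeta')$. By Case 1 we may assume that $\zeta'<\zeta$, so $h\to\infty$. Fix a small $\epsilon>0$, and divide the locations into cells of $k=\lceil\epsilon h\rceil$ consecutive values, with the last cell possibly shorter. For each cell choose two blocks of length $h-k$ that lie in $[\tau-h+2,\tau]$ and $[\tau+2,\tau+h]$ for every $\tau$ in the cell.

Take the standardized difference of the sums of $X_t^n-\varphi X_{t-1}^n$ over the two blocks. Its squared mean on $\mathcal M_\tau$ is at least $\Delta^2(1-\varphi)^2(h-k)/2=(2(1-\epsilon)\nu_2+o(1))\Lambda$. Use these contrasts with $L=\log(2T/k)=N^{\zeta'+o(1)}$, and conclude as before. ∎

PROOF OF THEOREM 3 ii. Let $\tau$ be uniform on the integers in $[T/2,3T/4]$. Let the mean profile equal $-\Delta/2$ on the left window and $\Delta/2$ on the right window. Extend it by

$$m_{\tau+h+k}=\tfrac\Delta2\varphi^k,\qquad m_{\tau-h+1-k}=-\tfrac\Delta2\varphi^k(1-k/N)_+,\qquad k\ge0.$$

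The map $m\mapsto(m_t-\varphi m_{t-1})_t$, with $m_0=0$, equals $\Sigma^{-1/2}$ up to an orthogonal transformation. The image of the profile has three parts:

- $N$ coordinates on the left ramp, of total norm at most $\frac\Delta2(\sqrt{1-\varphi^2}+N^{-1/2})$;
- one coordinate equal to $\frac\Delta2(1+\varphi)$, at $\tau+1$;
- $2(h-1)$ coordinates of absolute value $\frac\Delta2(1-\varphi)$.

Write $a_\tau$ for the first two parts together and $b_\tau$ for the third. These are translates of fixed vectors $a$ and $b$ with disjoint supports, and

$$\|a\|^2\le(2\nu_1+o(1))\Lambda,\qquad\|b\|^2=(2\nu_2+o(1))\Lambda .$$

In particular $\|g\|^2=O(\Lambda)$, so (6) holds.

For a unit vector $u$, Young's convolution inequality gives $\sum_\tau\langle u,a_\tau\rangle^2\le(N+1)\|a\|^2$ and $\sum_\tau\langle u,b_\tau\rangle^2\le2h\|b\|^2$. Hence

$$P(|\langle u,a_\tau\rangle|>1/N)\le N^4/T,\qquad P(|\langle u,b_\tau\rangle|>1/N)\le N^3h/T .$$

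At $V'=\lceil\Lambda^{15}V\rceil$, the left side of (5) is therefore at most

$$e^{D_{V'}(4/N^2)}+\big(e^{D_{V'}(\|b\|^2+1)}-1\big)\min(1,N^3h/T)+e^{D_{V'}(\|a\|^2+\|b\|^2)}N^4/T .$$

The first term tends to one by (9). By (21), the exponents in the other two terms are at most $N^{\zeta'-\delta}$ and $N^{\zeta-\delta}$. Both terms thus tend to zero, including when $\zeta'=0$. So $V_\Sigma\ge V'$, and Theorem 1 ii applies. ∎
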